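# On Exact Thresholds under Probabilistic Alternating Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which probability thresholds are preserved by probabilistic alternating simulations between finite two-player game structures. For $0<\alpha<1$, the protagonist's ability to enforce an $\omega$-regular property with probability $\geq\alpha$, or $>\alpha$, is preserved by all forward simulations exactly when a deterministic Büchi automaton accepts the property. Otherwise it is not even invariant under bisimulation. If $\alpha\in\{0,1\}$, or if strategies observe past actions as well as states, preservation holds for every Borel property. Hence simulation preserves the protagonist's whole positive fragment of PATL, including release and non-strict unbounded until, and a larger fragment of PATL$^\star$. Forward simulation does so when the nested modalities are almost-sure ones, and we show that the soundness theorem of Zhang and Pang fails without such a restriction. We also give a sound and complete logic for forward simulation.

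## 1 Introduction

A simulation relation allows a property to be verified on one system and then asserted of another. For probabilistic games, the properties of interest say that a player can enforce an objective with a given probability. Such a statement carries more information than the value of the game. When moves are concurrent, a game of value $\alpha$ may have no strategy that guarantees $\alpha$. It may also have a strategy that obtains more than $\alpha$ against each opponent. A soundness theorem for a temporal logic with thresholds has to respect both distinctions.

*Related work.* Zhang and Pang [ZP10] combine the probabilistic simulations of Segala and Lynch [SL95, Seg95] with alternating simulation [AHKV98]. Their main theorem states that the resulting forward simulation preserves a fragment of the logic PATL [CL07]. The fragment has next, bounded until, and unbounded until with a strict threshold. It omits release, non-strict unbounded until and compound path formulas.

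De Alfaro et al. [dAMRS08] show that the *a priori* simulation, which is coarser than the state-to-state simulation of [ZP10], is characterized by a fragment of the quantitative $\mu$-calculus. This compares values of $\omega$-regular objectives, but not whether they are attained (see Example 2). Bordais, Bouyer and Le Roux [BBL22a, BBL22b] study optimal strategies within a single reachability, Büchi or co-Büchi game. Gutierrez et al. [GHPW19] show that Nash equilibria are not bisimulation invariant when strategies see only states. Modal logics over distributions are given for automata in [DvG10] and for games in [ZP19].

*Our contribution.* We use the model of [ZP10], in which strategies see the history of states.

1. Forward simulation transfers both $\geq\alpha$ and $>\alpha$ guarantees for every deterministic Büchi objective. It does so for every Borel objective if $\alpha\in\{0,1\}$, or if the simulating game reveals the antagonist's actions (Theorem 1).
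2. This gives soundness for a fragment of PATL$^\star$ containing all the PATL path operators with both kinds of threshold (Theorem 2). For forward simulation, nested modalities must have threshold $\geq1$. Theorem 1 of [ZP10] has no such restriction and is false as stated (Example 1), so our result corrects it as well as extending it.
3. The deterministic Büchi class is exact. For every other $\omega$-regular property and every $0<\alpha<1$, even bisimulation preserves neither threshold (Theorem 3).
4. With modal operators on distributions, the logic becomes complete for forward simulation (Theorem 4). Completeness is listed as future work in [ZP10].

*Structure of the paper.* Sects. 2–4 fix notation, games and the logic. Sect. 5 recalls the simulations and couples the plays of two related games. Soundness is proved in Sect. 6. Sect. 7 treats bisimulation and exactness, Sect. 8 treats completeness, and Sect. 9 concludes.

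## 2 Preliminaries

We write $\mathcal D(X)$ for the finitely supported distributions on $X$, $\lceil\mu\rceil$ for the support of $\mu$, and $\overline x$ for a point distribution. The expectation of a function $f$ is $\mu(f)$. The last letter of a word $g$ is $last(g)$, and $last(\mu)$ is its distribution when $g$ is drawn from $\mu$. The symbol $\bowtie$ ranges over $\{>,\geq\}$.

For finite $X$, the space $X^\omega$ has the product topology. A *recurrence* set is a subset accepted by a finite deterministic Büchi automaton. A *loop* of an automaton is the set of states on a nonempty closed walk. Landweber's theorem [Lan69] says that a deterministic Muller automaton accepts a recurrence set iff every reachable loop that includes an accepting loop is accepting.

## 3 Probabilistic Game Structures

Fix a finite set $\mathtt{Prop}$ of propositions. A probabilistic game structure (PGS) $\mathcal G=\langle S,\mathcal L,A,B,\delta\rangle$ consists of

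- a finite set $S$ of states with a labelling $\mathcal L:S\to2^{\mathtt{Prop}}$,
- finite nonempty action sets $A$ for the protagonist I and $B$ for the antagonist II,
- a transition function $\delta:S\times A\times B\to\mathcal D(S)$.

We extend $\delta$ bilinearly to mixed actions. For $x:S\to\mathcal D(A)$ and $y:S\to\mathcal D(B)$, put $\delta(\Delta,x,y)=\sum_s\Delta(s)\,\delta(s,x(s),y(s))$. A second PGS is always written $\mathcal G'=\langle T,\mathcal L',A',B',\delta'\rangle$.

Histories are words in $S^+$ and plays are words in $S^\omega$. Strategies are maps $\sigma:S^+\to\mathcal D(A)$ and $\tau:S^+\to\mathcal D(B)$. They induce a measure $Pr_h^{\sigma,\tau}$ on the plays extending a history $h$, and by averaging a measure $Pr_\mu^{\sigma,\tau}$ for a distribution $\mu$ on histories of one length. For a Borel set $W$, we say that $\sigma$ *enforces $W$ with probability $\bowtie\alpha$ from $\mu$* if $Pr_\mu^{\sigma,\tau}(W)\bowtie\alpha$ for every $\tau$.

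A successor is *possible* under given actions if it has positive probability. A PGS is *transparent* if, whenever the same successor of $s$ is possible under $(a_1,b_1)$ and under $(a_2,b_2)$, we have $\delta(s,\cdot,b_1)=\delta(s,\cdot,b_2)$. In such a PGS the next state reveals the action of II, up to duplicates.

**Arenas**

We also need games whose available actions depend on the history. An *arena* is a set $Z\subseteq T^+$ with, for each $g\in Z$, finite nonempty action sets and distributions $\delta_g(a,b)\in\mathcal D(T)$, such that $gt\in Z$ whenever $t$ is possible at $g$. Every PGS is an arena.

A *run from $g$* is a play that extends $g$ by possible steps. The *tree* of a set of runs from $g$ consists of their prefixes of length at least $|g|$. A strategy has *full support* if it always gives positive probability to every available action.

**Lemma 1.** *Let $E$ be a Borel set of plays and $g$ a history of an arena $Z$.*

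1. *The numbers $\sup_\sigma\inf_\tau Pr_g^{\sigma,\tau}(E)$ and $\inf_\tau\sup_\sigma Pr_g^{\sigma,\tau}(E)$ are equal. Call this the value $val_g(E)$. If $0<r<val_g(E)$, some full-support strategy enforces some closed set $C\subseteq E$ of runs from $g$ with probability $\geq r$.*
2. *If the value is $1$ at every history of $Z$, some full-support strategy enforces $E$ with probability $1$ from $g$.*
3. *If for every $\tau$ there is $\sigma$ with $Pr_g^{\sigma,\tau}(E)>0$, some full-support strategy enforces some closed set $C\subseteq E$ of runs from $g$ with probability $>0$.*

Part 1 is due to Martin [Mar98]. Parts 2 and 3 adapt arguments for turn-based games from [KMSW17]. Since it matters here that strategies see only states, the appendix contains a proof.

A strategy is *$\varepsilon$-optimal* from $g$ if it enforces $E$ with probability $\geq val_g(E)-\varepsilon$, and *optimal* if it is $0$-optimal. Strategies can be chosen separately for each initial state, so the value from a distribution is the average of the values from its states.

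## 4 Probabilistic Alternating-Time Temporal Logic

The logic I-PATL$^\star$ has the following state and path formulas, where $p\in\mathtt{Prop}$ and $\alpha\in[0,1]$.

$$\phi:=p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$$
$$\psi:=\phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\psi\,\mathtt U\,\psi\mid\psi\,\mathtt R\,\psi$$

Path formulas are read on plays as in LTL. The operators $\Diamond$, $\Box$, $\mathtt U^{\leq k}$ and $\mathtt R^{\leq k}$ are abbreviations. A state $s$ satisfies $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$ if I can enforce $\psi$ with probability $\bowtie\alpha$ from $s$.

Replacing the maximal state subformulas of $\psi$ by fresh atoms gives a negation-free LTL formula, the *skeleton* of $\psi$. The modality $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$ is *tame* if $\alpha\in\{0,1\}$ or the skeleton defines a recurrence set. A formula is tame if all its modalities are. It is *almost-sure* if all its thresholds are $\geq1$.

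A modality whose path formula is $\bigcirc$, $\mathtt U$, $\mathtt R$, $\mathtt U^{\leq k}$ or $\mathtt R^{\leq k}$ applied to state formulas is tame for every threshold. So are those with path formula $\Box\Diamond\phi$ or $\Box(\phi_1\vee\Diamond\phi_2)$, and those with conjunctions and disjunctions of such path formulas.

## 5 Probabilistic Alternating Simulation Relations

For $\mathcal R\subseteq S\times\mathcal D(T)$, write $\Delta\,\overline{\mathcal R}\,\Theta$ if there is a finite family $(p_i,s_i,\Theta_i)$ with $p_i>0$ and $s_i\,\mathcal R\,\Theta_i$ such that $\Delta=\sum_ip_i\overline{s_i}$ and $\Theta=\sum_ip_i\Theta_i$. Countable families give the same relation, since the distributions lie in finite-dimensional spaces.

**Definition 1 ([ZP10]).** *A relation $\mathcal R\subseteq S\times\mathcal D(T)$ is a forward simulation if $s\,\mathcal R\,\Theta$ implies:*

- *$\mathcal L(s)=\mathcal L'(t)$ for all $t\in\lceil\Theta\rceil$;*
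- *every $x\in\mathcal D(A)$ has an answer $x':T\to\mathcal D(A')$ such that for every $y':T\to\mathcal D(B')$ there is $y\in\mathcal D(B)$ with $\delta(s,x,y)\,\overline{\mathcal R}\,\delta'(\Theta,x',y')$.*

A *simulation* is a forward simulation that uses only point distributions, viewed as a subset of $S\times T$. Its lifting is the usual lifting by weight functions. A *bisimulation* is a simulation whose inverse is also one.

*Example 1.* Let $0<\beta<1$ and give each player a single action. The states $\top,\bot$ are absorbing, and $p$ holds only at $\top$. The other transitions are

$$s_0\to\overline{s_1},\qquad s_1\to\beta\overline\top+(1-\beta)\overline\bot,$$
$$t_0\to\beta\overline{t_1}+(1-\beta)\overline{t_2},\qquad t_1\to\overline\top,\qquad t_2\to\overline\bot.$$

Relate $s_0$ to $\overline{t_0}$, $s_1$ to $\beta\overline{t_1}+(1-\beta)\overline{t_2}$, and each absorbing state to itself. This is a forward simulation. Take any threshold $\bowtie\alpha$ with $\alpha<\beta$, other than $\geq0$. The formula $\langle\!\langle\mathrm I\rangle\!\rangle^{\geq1}\bigcirc\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\bigcirc p$ holds at $s_0$ and, because of $t_2$, fails at $t_0$. This contradicts [ZP10, Theorem 1]. It also shows that no nontrivial threshold other than $\geq1$ can be allowed in nested position.

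The fragment of [ZP10] further includes $\langle\!\langle\emptyset\rangle\!\rangle$, which quantifies universally over both players. Even simulation does not preserve it. A state that must move to $\top$ is simulated by one where I chooses between $\top$ and $\bot$, and only the former satisfies $\langle\!\langle\emptyset\rangle\!\rangle^{\geq1}\bigcirc p$. □

Fix a forward simulation $\mathcal R$. States $s$ and $t$ are *linked* if $s\,\mathcal R\,\Theta$ for some $\Theta$ with $\Theta(t)>0$. Two histories or plays are linked if they are linked at every position.

Fix also a strategy $\sigma$ of I in $\mathcal G$. A *configuration* is a pair $c=(h,\mu)$ with $h\in S^m$ and $\mu\in\mathcal D(T^m)$, such that $last(h)\,\mathcal R\,last(\mu)$ and $h$ is linked to every $g\in\lceil\mu\rceil$. For each configuration, choose an answer $x_c$ to $\sigma(h)$ as in Definition 1. We abbreviate $x_c(last(g))$ to $x_c(g)$.

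Given a strategy $\tau'$ of II in $\mathcal G'$, define

$$\mu^+(gt)=\mu(g)\,\delta'(last(g),x_c(g),\tau'(g))(t).$$

Let $y'(t)$ be the $\mu$-average of $\tau'(g)$ conditional on $last(g)=t$, chosen arbitrarily if that event is null. Then $last(\mu^+)=\delta'(last(\mu),x_c,y')$. Definition 1 provides $y_c\in\mathcal D(B)$ and a family $(p_i,s_i,\Theta_i)$ witnessing $\delta(last(h),\sigma(h),y_c)\,\overline{\mathcal R}\,last(\mu^+)$. With $0/0=0$, put

$$\mu^i(gt)=\mu^+(gt)\,\frac{\Theta_i(t)}{last(\mu^+)(t)}.$$

Then $last(\mu^i)=\Theta_i$ and $\sum_ip_i\mu^i=\mu^+$. The pairs $(hs_i,\mu^i)$ are configurations, called the *$\tau'$-successors* of $c$.

The next lemma is a coupling form of the correspondence between executions in [Seg95] and [ZP10, Lemma 16].

**Lemma 2.** *Let $c_0$ be a random configuration with finitely many values, all of one length. For every $\tau'$ there are random configurations $c_n=(h_n,\mu_n)$ and histories $g_n$, with $h_n$ and $g_n$ increasing to linked plays $\rho$ and $\rho'$, such that:*

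1. *$c_{n+1}$ is a $\tau'$-successor of $c_n$, and $g_n$ has law $\mu_n$ given $c_0,\dots,c_n$;*
2. *$\rho$ is generated from $h_0$ by $\sigma$ and some strategy $\tau$;*
3. *$\rho'$ is generated from $g_0$ by $\sigma'$ and $\tau'$, where $\sigma'(g)=\mathbb E[x_{c_n}(g)\mid g_n=g]$ whenever the condition has positive probability.*

*Proof.* Draw $g_0$ from $\mu_0$. From $(c,g)$, draw $t$ from $\delta'(last(g),x_c(g),\tau'(g))$. Then draw $i$ with probability $p_i\Theta_i(t)/last(\mu^+)(t)$, and move to $((hs_i,\mu^i),gt)$. If $g$ has conditional law $\mu$, the pair $(i,gt)$ has conditional probability $p_i\mu^i(gt)$. This proves (1) by induction, and (1) implies that the plays are linked.

It also shows that, given $c_0,\dots,c_n$, the next state of $\rho$ has law $\delta(last(h_n),\sigma(h_n),y_{c_n})$. By linearity, (2) holds with $\tau(h)=\mathbb E[y_{c_n}\mid h_n=h]$. Averaging the law of $t$ conditionally on $g_n$ gives (3). □

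## 6 Forward Simulation is Sound for Exact Thresholds

Borel sets $W\subseteq S^\omega$ and $W'\subseteq T^\omega$ are *compatible* if every play linked to a member of $W$ lies in $W'$. Fix such a pair, together with $\mathcal R$ and $\sigma$.

The strategy $\sigma'$ of Lemma 2 depends on $\tau'$, and our task is to remove that dependence. Determinacy removes it at a cost of $\varepsilon$. To avoid this cost we build an arena in which values are conserved, so that exact thresholds become almost-sure and positive-probability conditions. Restricting a game to locally optimal moves and their best replies is a technique from [FTV98, BBL22a]. Here the permitted moves come from the simulation.

Put $u(h)=\inf_\tau Pr_h^{\sigma,\tau}(W)$ and $v(g)=val_g(W')$. The *gain* of mixed actions $x,y$ at a history $g$ of $\mathcal G'$ is

$$\gamma(g,x,y)=\sum_t\delta'(last(g),x,y)(t)\,v(gt)-v(g).$$

For all mixed actions $x$ and $y$ of the appropriate games,

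$$\min_{b\in B'}\gamma(g,x,b)\leq0,\qquad u(h)\leq\sum_s\delta(last(h),\sigma(h),y)(s)\,u(hs).\tag{1}$$

Indeed, I may play $x$ and continue $\varepsilon$-optimally. Likewise II may play $y$ and continue with replies to $\sigma$ that are within $\varepsilon$ of the best.

Call a configuration $(h,\mu)$ *tight* if $u(h)=\mu(v)$.

**Lemma 3.** *Every configuration $c=(h,\mu)$ satisfies $u(h)\leq\mu(v)$. If $c$ is tight and $\gamma(g,x_c(g),\tau'(g))\leq0$ for all $g\in\lceil\mu\rceil$, then all these gains are $0$ and all $\tau'$-successors of $c$ are tight.*

*Proof.* By Lemma 1(1), some strategy of II holds the probability of $W'$ to at most $v(g)+\varepsilon$ from each $g\in\lceil\mu\rceil$. Apply Lemma 2 to this strategy, starting at $c$. Compatibility gives

$$u(h)\leq Pr(\rho\in W)\leq Pr(\rho'\in W')\leq\mu(v)+\varepsilon.$$

For the second claim, the first claim and (1) give

$$\mu(v)\geq\mu^+(v)=\sum_ip_i\,\mu^i(v)\geq\sum_ip_i\,u(hs_i)\geq u(h)=\mu(v),$$

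so equality holds throughout. □

**The Tight Arena**

Write $g\sim\hat g$ if $last(g)=last(\hat g)$ and $gw\in W'\Leftrightarrow\hat gw\in W'$ for all $w\in T^\omega$. In that case $v(g)=v(\hat g)$ and $gt\sim\hat gt$ for all $t$. Define

$$X_g=\{x_c(g)\mid c=(h,\mu)\text{ is tight and }\lceil\mu\rceil\text{ contains some }\hat g\sim g\},$$

and let $Z=\{g\mid X_g\neq\emptyset\}$. For $g\in Z$, define:

- $A_g$, the union of the supports of the members of $X_g$;
- $B_g$, the set of $b\in B'$ with $\gamma(g,x,b)=0$ for all $x\in X_g$;
- $Y_g$, the polytope of $x\in\mathcal D(A_g)$ with $\gamma(g,x,b)\geq0$ for all $b\in B'$, with equality for $b\in B_g$.

In the game $\mathcal H$ on $Z$, the actions of I at $g$ are the vertices of $Y_g$, those of II are the members of $B_g$, and transitions are given by $\delta'$. These data depend only on the $\sim$-class of $g$. We identify a mixture of vertices with the resulting point of $Y_g$.

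**Lemma 4.** *$\mathcal H$ is an arena, and $X_g\subseteq Y_g$ for $g\in Z$. Every full-support mixture of the vertices of $Y_g$ has positive gain against every $b\notin B_g$.*

*Proof.* Let $x\in X_g$, witnessed by $c=(h,\mu)$ and $\hat g$. Let $\tau'$ minimize the gain against $x_c$ at every history in $\lceil\mu\rceil$. By (1) and Lemma 3 these minima are $0$. Hence $x\in Y_g$.

If $b\in B_g$, we may take $\tau'(\hat g)=b$, and all $\tau'$-successors of $c$ are tight. For every $t$ possible under $x$ and $b$, the history $\hat gt$ lies in the support of one of them. Thus $gt\in Z$. Each action of $A_g$ is used by some $x\in X_g$, so the steps of $\mathcal H$ stay in $Z$.

If $b\notin B_g$, some member of $X_g$ has positive gain against $b$. So does some vertex of $Y_g$, and therefore every full-support mixture. By (1), it follows that $B_g\neq\emptyset$. □

Along a play with successive prefixes $g_n$, write $V_n=v(g_n)$, and write $V_\infty$ for the limit when it exists. Let

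$$W^*=W'\cup\{V_n\to0\}.$$

Under any two strategies of $\mathcal H$ all gains vanish, so $(V_n)$ is a bounded martingale.

**Lemma 5.** *In Lemma 2, suppose that $c_0$ is always tight and that $\tau'$ is a strategy of $\mathcal H$, extended arbitrarily outside $Z$. Then $\sigma'$ can be taken to be a strategy of $\mathcal H$, and $\rho'\in W^*$ almost surely. Moreover, $W^*$ has value $1$ in $\mathcal H$ at every history.*

*Proof.* By Lemma 3 and induction, every $c_n$ is tight. Thus $\sigma'(g)$ is an average of members of $X_g$, and lies in $Y_g$.

Let $q_n=Pr(\rho\notin W\mid h_n)$. Lemma 2(2) gives $u(h_n)\leq1-q_n$. By Lévy's zero-one law, $q_n\to\mathbf 1_{\rho\notin W}$ almost surely. Lemma 2(1) and tightness now give

$$\mathbb E[V_nq_n]=\mathbb E[\mu_n(v)\,q_n]=\mathbb E[u(h_n)\,q_n]\leq\mathbb E[(1-q_n)q_n]\longrightarrow0.$$

Hence $\mathbb E[V_\infty\mathbf 1_{\rho\notin W}]=0$. Almost surely, either $V_\infty=0$, or $\rho\in W$ and so $\rho'\in W'$.

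Now start from a single tight configuration $(h,\mu)$. From each $g\in\lceil\mu\rceil$, every strategy of II in $\mathcal H$ has a reply that wins $W^*$ almost surely. So the value at $g$ is $1$. This extends to all of $Z$, because for $g\sim\hat g$ the map $gw\mapsto\hat gw$ preserves $\mathcal H$ and $W^*$. □

We next return from $\mathcal H$ to $\mathcal G'$, where II may use actions outside $B_g$ without being seen.

**Lemma 6.** *Let $C$ be a nonempty closed set of $\mathcal H$-runs from $g_0\in Z$, and let $\xi$ be a full-support strategy of I in $\mathcal H$. Suppose that I has an optimal strategy for $W'$ in $\mathcal G'$ from each history at which an $\mathcal H$-run from $g_0$ first leaves the tree of $C$. Then some strategy of I in $\mathcal G'$ agrees with $\xi$ on this tree and satisfies, against every $\tau'$,*

$$Pr_{g_0}(W')\geq v(g_0)+\tfrac12\,\mathbb E[\Gamma]+\mathbb E[(\mathbf 1_{W'}-V_\infty)\mathbf 1_C].\tag{2}$$

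*Here $b_n$ is the action drawn by II in round $n$, and $\Gamma$ is the sum of the nonnegative gains $\gamma(g_n,\xi(g_n),b_n)$ over the rounds with $g_n$ in the tree. Also $\mathbb E[\Gamma]\leq1$, and $V_\infty$ exists almost surely on $C$.*

*Proof.* Follow $\xi$ until the first history $gt$ outside the tree. If this step is possible in $\mathcal H$, continue optimally. Otherwise II has drawn an action outside $B_g$. In that case continue $\eta/2$-optimally, where $\eta=\min_{b\notin B_g}\gamma(g,\xi(g),b)$ is positive by Lemma 4. In both cases the loss relative to $v(gt)$ is at most $\Gamma/2$.

Let $\theta$ be the time of leaving the tree, so that $C=\{\theta=\infty\}$. The process $V_{\min(n,\theta)}$ is a bounded submartingale whose expected increments are the expected gains. It converges almost surely to a limit $V_\theta$ with $\mathbb E[V_\theta]=v(g_0)+\mathbb E[\Gamma]$. Finally,

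$$Pr_{g_0}(W')\geq Pr_{g_0}(W'\cap C)+\mathbb E[V_\theta\mathbf 1_{\theta<\infty}]-\tfrac12\,\mathbb E[\Gamma],$$

which is (2). □

**Lemma 7.** *Player I has an optimal strategy for $W'$ in $\mathcal G'$ from $g_0\in Z$ if $v(g_0)=1$, or $\mathcal G'$ is transparent, or $W'$ is a recurrence set.*

*Proof.* Let $C$ be the set of all $\mathcal H$-runs from $g_0$, so that the hypothesis of Lemma 6 on leaving the tree is vacuous. By (2), it suffices to choose $\xi$ so that $C\setminus W^*$ is null against every $\tau'$ of $\mathcal G'$.

*The first two cases.* By Lemmas 5 and 1(2), choose $\xi$ enforcing $W^*$ almost surely in $\mathcal H$. We claim that no step from $g$ to $gt$ within the tree is possible under an action outside $B_g$.

If $\mathcal G'$ is transparent, any action permitting the step duplicates an action of $B_g$, and so belongs to $B_g$. If $v(g)=1$, no gain at $g$ is positive. Then $B_g=B'$, and all $\mathcal H$-successors of $g$ have value $1$. Induction from $g_0$ proves the claim in this case too.

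Given $\tau'$, let $\tilde\tau(g)$ be $\tau'(g)$ conditioned on $B_g$, or any distribution on $B_g$ if that set is null. By the claim, each history in the tree is at most as likely under $(\xi,\tau')$ as under $(\xi,\tilde\tau)$. Hence the first measure, restricted to the closed set $C$, is dominated by the second. The second gives $W^*$ probability $1$.

*The recurrence case.* Let $\xi$ be the uniform strategy of $\mathcal H$, and fix a deterministic Büchi automaton for $W'$. The *node* of $g$ is the pair formed by $last(g)$ and the automaton state after reading $g$. There are finitely many nodes, and the node of $g$ determines its $\sim$-class. So it determines $v(g)$, $B_g$ and $\xi(g)$.

The positive gains of $\xi$ are therefore bounded away from $0$. Since $\mathbb E[\Gamma]\leq1$, almost surely on $C$ we have $b_n\in B_{g_n}$ for all large $n$. Also almost surely on $C$, if a pair of a node and an action $b$ occurs infinitely often, then so does every node that can follow it under $\xi$ and $b$. This is the conditional Borel–Cantelli lemma.

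Suppose an outcome in $C\setminus W^*$ has these two properties and $V_n$ converges. Let $U$ be the set of nodes it visits infinitely often. No node of $U$ is accepting, and all have value $V_\infty>0$. Each has an action in $B_g$ under which all $\mathcal H$-successors have their nodes in $U$. From a history with node in $U$, these actions keep every run of $\mathcal H$ outside $W^*$. This contradicts Lemma 5. □

**Theorem 1.** *Let $\mathcal R$ be a forward simulation from $\mathcal G$ to $\mathcal G'$, let $\Delta\,\overline{\mathcal R}\,\Theta$, and let $W,W'$ be compatible Borel sets. Then the value of $W$ from $\Delta$ is at most the value of $W'$ from $\Theta$. Suppose in addition that*

*(a) $\alpha\in\{0,1\}$, or (b) $W'$ is a recurrence set, or (c) $\mathcal G'$ is transparent.*

*If I can enforce $W$ with probability $\bowtie\alpha$ from $\Delta$, then I can enforce $W'$ with probability $\bowtie\alpha$ from $\Theta$.*

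*Proof.* Let $(p_i,s_i,\Theta_i)$ witness $\Delta\,\overline{\mathcal R}\,\Theta$, and let $c_0$ be $(s_i,\Theta_i)$ with probability $p_i$. For every $\sigma$, Lemma 3 gives

$$\inf_\tau Pr_\Delta^{\sigma,\tau}(W)=\sum_ip_i\,u(s_i)\leq\sum_ip_i\,\Theta_i(v)=\Theta(v).$$

This proves the first claim.

Now let $\sigma$ enforce $W$ with probability $\bowtie\alpha$. If $\Theta(v)>\alpha$, an $\varepsilon$-optimal strategy suffices for small $\varepsilon$. Otherwise $\Theta(v)=\alpha$, every $(s_i,\Theta_i)$ is tight, and $\lceil\Theta\rceil\subseteq Z$.

*Non-strict thresholds.* The threshold $\geq0$ is trivial. If $\alpha=1$, then $v=1$ on $\lceil\Theta\rceil$. So in every remaining case Lemma 7 gives optimal strategies from all states of $\lceil\Theta\rceil$, and together they guarantee $\alpha$.

*Strict thresholds under (a).* The threshold $>1$ is vacuous. For $>0$, Lemma 2 shows that every $\tau'$ has a reply giving $W'$ positive probability from $\Theta$. The same holds from some single $t_0\in\lceil\Theta\rceil$, since otherwise II could combine strategies that make $W'$ null from each initial state. Apply Lemma 1(3) at $t_0$.

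*Strict thresholds under (b) or (c).* Let $E=W'\cap\{\limsup_nV_n<1\}$. By Lemmas 2 and 5, every strategy of II in $\mathcal H$ has a reply in $\mathcal H$ with

$$Pr_\Theta(W')>\alpha=\mathbb E[V_\infty]\geq Pr_\Theta(V_\infty=1).$$

So $E$ has positive probability under this reply. As before, the hypothesis of Lemma 1(3) holds in $\mathcal H$ at some $t_0\in\lceil\Theta\rceil$. We obtain a closed $C\subseteq E$ and a full-support $\xi$ that enforces $C$ with positive probability in $\mathcal H$. By Lemma 7, optimal strategies exist throughout $Z$, so Lemma 6 applies.

Fix $\tau'$. Both extra terms in (2) are nonnegative, since $C\subseteq W'$. If $\mathbb E[\Gamma]=0$, Lemma 4 shows that $\tau'(g)$ is supported on $B_g$ at each history $g$ of the tree that has positive probability. Then $C$ has the same probability as against a strategy of $\mathcal H$, which is positive. As $V_\infty<1$ on $C$, the last term of (2) is then positive.

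Thus $Pr_{t_0}(W')>v(t_0)$ against every $\tau'$. Playing optimally from the other initial states gives $Pr_\Theta(W')>\alpha$. □

**Theorem 2.** *Let $\mathcal G$ and $\mathcal G'$ be PGSs.*

1. *If a simulation relates $s$ to $t$, every tame I-PATL$^\star$ formula true at $s$ is true at $t$.*
2. *Let $\mathcal R$ be a forward simulation and $\Delta\,\overline{\mathcal R}\,\Theta$. Let $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$ be tame, with all state subformulas of $\psi$ almost-sure. If I can enforce $\psi$ with probability $\bowtie\alpha$ from $\Delta$, then I can do so from $\Theta$.*

*If $\mathcal G'$ is transparent, tameness can be dropped in both parts.*

*Proof.* Call a state formula *stable* if its truth passes from each state of $\mathcal G$ to every linked state. Literals are stable, and $\wedge$ and $\vee$ preserve stability.

Suppose the maximal state subformulas of $\psi$ are stable. The skeleton is monotone in its atoms, so the sets $W,W'$ of plays satisfying $\psi$ in the two games are compatible. If the skeleton defines a recurrence set, so is $W'$, being its preimage under a letter-to-letter map. Hence Theorem 1 applies whenever the modality is tame or $\mathcal G'$ is transparent.

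Apply it to a pair $s\,\mathcal R\,\Theta$. If $\Theta$ is a point distribution, or the threshold is $\geq1$, enforcement from $\Theta$ implies enforcement from every state in $\lceil\Theta\rceil$. Structural induction therefore proves part 1. It also proves that almost-sure formulas are stable under forward simulation, and one more application of Theorem 1 gives part 2. □

**Corollary 1.** *If the strategies of both players also observe all past actions, Theorem 1 holds without conditions (a)–(c), and Theorem 2 holds without tameness.*

*Proof.* Enlarge both games so that each state records the last joint action, with an arbitrary initial record. Ordinary strategies of the enlarged games are the action-observing strategies of the original games, and the enlarged games are transparent.

Relate an enlarged state and distribution when their projections are related by $\mathcal R$. To check Definition 1, use the original answer $x'$, and average $y'$ over states with the same projection. This gives $y$ and a family $(p_i,s_i,\Theta_i)$ for the projected successor distributions. Lift each $\Theta_i$ using the conditional law of the record given the new state of $\mathcal G'$. Split each index $i$ using the conditional law of the record given $s_i$ in $\mathcal G$. The result is the required family.

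Linked enlarged states have linked projections, so case (c) of Theorem 1 applies to the preimages of $W$ and $W'$. The proof of Theorem 2 is unchanged. □

Exact thresholds do not follow from a comparison of one-step values, even for reachability.

*Example 2.* Let $\top,\bot$ be absorbing, with $p$ true only at $\top$, and let $\lambda=\frac12\overline\top+\frac12\overline\bot$. At $s$, player II chooses between $\lambda$ and $\frac12\overline s+\frac12\lambda$. At $t$, player I chooses among the rows $(t,\lambda)$, $(\top,\bot)$ and $(\bot,\bot)$, while II chooses a column.

The state $t$ simulates $s$ in the a priori sense of [dAMRS08]. For this it suffices that, for every payoff $f$ with $f(s)\leq f(t)$, the one-step value at $t$ is at least that at $s$. Translate $f$ so that $f(\top)=c=-f(\bot)$. The value at $s$ is $\min(0,f(s)/2)$. If $c\leq0$, row 3 secures $0$. If $f(t)\geq0$, row 1 does. Otherwise write $f(t)=-d$, and mix rows 1 and 2 with weight $d/(2c+d)$ on row 2. This secures $-cd/(2c+d)\geq-d/2\geq f(s)/2$.

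Yet $\langle\!\langle\mathrm I\rangle\!\rangle^{\geq1/2}\Diamond p$ holds at $s$ and fails at $t$. There II plays column 1 as long as I plays row 1 surely, and column 2 otherwise. □

## 7 Probabilistic Alternating Bisimulation

For a bisimulation, the induction in Theorem 2(1) runs in both directions and so passes through negation. Bisimilar states thus agree on all tame formulas, with negation allowed on any state subformula. This extends [ZP10, Theorem 2] for the modality $\langle\!\langle\mathrm I\rangle\!\rangle$. We now show that tameness is needed.

The construction combines two known devices: a game with no optimal strategy [dAHK98], and summable probabilities for co-Büchi objectives [dAH00]. The effect of observing actions on optimal strategies is also studied in [Bor23], and we claim no novelty for that phenomenon itself.

**Lemma 8.** *For every $0<\alpha<1$ there are bisimilar states such that the first satisfies $\langle\!\langle\mathrm I\rangle\!\rangle^{>\alpha}\Diamond\Box p$ and the second does not satisfy $\langle\!\langle\mathrm I\rangle\!\rangle^{\geq\alpha}\Diamond\Box p$.*

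*Proof.* The game $\mathcal G'$ has states $d,e,k,\top,\bot$, with $p$ true exactly at $d$ and $\top$. The states $\top,\bot$ are absorbing, and $e$ moves to $d$. With $\lambda=\alpha\overline\top+(1-\alpha)\overline\bot$, the other transitions are

$$\begin{array}{c|cc}d&b_1&b_2\\\hline a_1&d&e\\a_2&e&\top\\a_3&k&k\end{array}\qquad\qquad\begin{array}{c|cc}k&b_1&b_2\\\hline a_1&k&\lambda\\a_2&\lambda&\bot\\a_3&\lambda&\bot\end{array}$$

The game $\mathcal G$ is the same, except that $e$ has two copies, with $e_j$ entered under $b_j$. Merging the copies is a bisimulation. We compare the two states $d$.

*The game $\mathcal G$.* At the $n$th visit to $d$, player I plays $a_2$ with probability $\varepsilon_n=2^{-n}$ and $a_1$ otherwise. If this leads to $e_2$, she plays $a_3$ at the next visit. At $k$ she then plays $a_2$ with constant probability $\zeta=\varepsilon_n(1-\alpha)$ and $a_1$ otherwise. From $k$, absorption is almost sure, and $\top$ is reached with probability at least $\alpha(1-\zeta)$.

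Conditional on II first drawing $b_2$ at the $n$th visit to $d$, she therefore wins with probability at least

$$\varepsilon_n+(1-\varepsilon_n)\alpha(1-\zeta)=\alpha+\zeta\bigl(1-(1-\varepsilon_n)\alpha\bigr)>\alpha.$$

On the event that II never draws $b_2$ at $d$, she wins almost surely, since $\sum_n\varepsilon_n<\infty$. So she wins with probability $>\alpha$ against every strategy.

*The game $\mathcal G'$.* Fix a strategy of I, and let $u(g)$ be the infimum of its winning probabilities from $g$. If $g$ ends in $k$, then $u(g)<\alpha$: player II plays $b_1$ as long as I plays $a_1$ surely, and $b_2$ otherwise.

Suppose $g$ ends in $d$ or $e$, and let $0<\kappa<1$. After $j$ further visits to $e$, let II play $b_2$ at $d$ with probability $\beta_j=\kappa2^{-j-2}$. Each round leaves $d$ with probability at least $\beta_j$, so staying at $d$ forever is a null event. In each round, the probability of moving to $\top$ is at most $2\beta_j$ times that of moving to $e$. For each $j$ the latter move happens at most once. Hence I wins without visiting $k$ with probability at most $\sum_j2\beta_j=\kappa$. It follows that $u(g)\leq\alpha$, and that $u(d)=0$ if the strategy can never lead from $d$ to $k$.

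Assume $u(d)=\alpha$. Let $g$ end in $d$ with $u(g)=\alpha$, and let $x$ be the mixed action at $g$. The reply $b_1$ gives

$$\alpha\leq x(a_1)\,u(gd)+x(a_2)\,u(ge)+x(a_3)\,u(gk).$$

So $x(a_3)=0$. Also $u(gd)=\alpha$ if $x(a_1)>0$, and $u(ge)=\alpha$ if $x(a_2)>0$. If $x(a_2)=0$, the reply $b_2$ gives $u(ge)=\alpha$ as well. Since $u(ged)=u(ge)$, induction shows that $a_3$ is never played at a reachable history. Then $u(d)=0$, a contradiction. □

**Theorem 3.** *Let $0<\alpha<1$, let $\bowtie\in\{>,\geq\}$, and let $L\subseteq(2^{\mathtt{Prop}})^\omega$ be $\omega$-regular. Consider the ability of I to enforce, with probability $\bowtie\alpha$, that the sequence of labels lies in $L$. The following are equivalent.*

1. *$L$ is a recurrence set.*
2. *Every forward simulation between PGSs preserves this ability.*
3. *Every bisimulation between PGSs preserves this ability.*

*Proof.* Linked states have equal labels, so Theorem 1 shows that (1) implies (2). Clearly (2) implies (3).

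Suppose (1) fails. By Landweber's theorem, a deterministic Muller automaton for $L$ has a reachable accepting loop $F_0$ inside a rejecting loop $F_1$. Choose $q\in F_0$ and a nonempty word $z$ leading to $q$. For $j=0,1$, choose a nonempty word $w_j$ leading from $q$ to $q$ through exactly $F_j$. Then $zw_{j_1}w_{j_2}\cdots\in L$ iff only finitely many $j_n$ equal $1$.

In both games of Lemma 8, replace each state by a deterministic path, labelled $w_0$ if the state satisfies $p$ and $w_1$ otherwise. The original transitions go from the ends of these paths to their beginnings. Add an initial path labelled $z$ that leads to the path for $d$. The initial states are bisimilar. Histories at the ends of paths correspond to the original histories, and $L$ corresponds to $\Diamond\Box p$. So (3) fails by Lemma 8. □

## 8 A Complete Logic for Forward Simulation

Example 1 indicates that other forms of nesting should be interpreted on distributions. We use the operators of [DvG10, ZP19] and their method of characteristic formulas. *Distribution formulas* are

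$$\Phi:=p\mid\neg p\mid\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\langle\mathrm I\rangle\Phi\mid\textstyle\bigoplus_P(\Phi_j)_{j\in J}.$$

Here $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$ is tame, the state subformulas of $\psi$ are almost-sure, $J$ is finite, and $P\subseteq\mathcal D(J)$ is a polytope. A literal holds at $\Delta$ if it holds throughout $\lceil\Delta\rceil$, and $\wedge,\vee$ have their usual meaning. Further,

- $\Delta\models\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$ if I can enforce $\psi$ with probability $\bowtie\alpha$ from $\Delta$;
- $\Delta\models\langle\mathrm I\rangle\Phi$ if there is $x$ such that $\delta(\Delta,x,y)\models\Phi$ for all $y$;
- $\Delta\models\bigoplus_P(\Phi_j)_j$ if $\Delta=\sum_jq_j\Delta_j$ for some $q\in P$, with $\Delta_j\models\Phi_j$ whenever $q_j>0$.

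**Theorem 4.** *There is a forward simulation $\mathcal R$ with $\Delta\,\overline{\mathcal R}\,\Theta$ iff every distribution formula true at $\Delta$ is true at $\Theta$. Formulas without $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}$ suffice for the "if" direction.*

*Proof.* Let $(p_i,s_i,\Theta_i)$ witness $\Delta\,\overline{\mathcal R}\,\Theta$, and use induction on the formula. The Boolean cases are immediate, and the temporal case is Theorem 2(2).

For $\bigoplus_P$, suppose $\Delta=\sum_jq_j\Delta_j$. For $q_j>0$ put $\Theta^j=\sum_ip_i\frac{\Delta_j(s_i)}{\Delta(s_i)}\Theta_i$. Then $\Delta_j\,\overline{\mathcal R}\,\Theta^j$ and $\Theta=\sum_jq_j\Theta^j$.

For $\langle\mathrm I\rangle$ with witness $x$, let $x_i'$ answer $x(s_i)$ for the pair $(s_i,\Theta_i)$. On $\lceil\Theta\rceil$ put $x'(t)=\sum_ip_i\Theta_i(t)x_i'(t)/\Theta(t)$. Given $y'$, take the corresponding $y_i$ from Definition 1, and on $\lceil\Delta\rceil$ put $y(s)=\sum_{i:s_i=s}p_iy_i/\Delta(s)$. Summing over $i$ gives $\delta(\Delta,x,y)\,\overline{\mathcal R}\,\delta'(\Theta,x',y')$. These two steps are Lemmas 10 and 14 of [ZP10].

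Conversely, take increasing finite nonempty sets $Q_n\subseteq\mathcal D(A)$ with dense union, and let $P(s,x)=\{\delta(s,x,y)\mid y\in\mathcal D(B)\}$. Let $\chi_s^0$ be the conjunction of the literals true at $s$, and put

$$\chi_s^{n+1}=\chi_s^n\wedge\bigwedge_{x\in Q_n}\langle\mathrm I\rangle\textstyle\bigoplus_{P(s,x)}(\chi_r^n)_{r\in S}.$$

By induction, $\overline s\models\chi_s^n$. Let $s\,\mathcal R\,\Xi$ if, for every $n$, $\Xi$ lies in the closure of the set of models of $\chi_s^n$ in $\mathcal D(T)$. These sets decrease with $n$.

We use the following consequence of compactness. Suppose that, along an infinite sequence of indices $n$, we have $\Delta_n\to\Delta^*$ and $\Xi_n\to\Xi^*$, where $\Xi_n=\sum_r\Delta_n(r)\,\Xi_{n,r}$ and $\Xi_{n,r}\models\chi_r^n$ whenever $\Delta_n(r)>0$. Passing to a subsequence on which every $\Xi_{n,r}$ converges gives $\Delta^*\,\overline{\mathcal R}\,\Xi^*$. In particular $\Delta\,\overline{\mathcal R}\,\Theta$, because $\Delta$, and hence $\Theta$, satisfies $\bigoplus_{\{\Delta\}}(\chi_r^n)_r$ for all $n$.

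It remains to check Definition 1 for $s\,\mathcal R\,\Xi$. The label condition follows from $\chi_s^0$, whose set of models is closed. Given $x$, choose $x_n\in Q_n$ tending to $x$, and $\Xi_n\models\chi_s^{n+1}$ tending to $\Xi$. Let $x_n'$ witness the conjunct for $x_n$, and pass to a subsequence with $x_n'\to x'$. Given $y'$, the distribution $\delta'(\Xi_n,x_n',y')$ splits as above with weights $\delta(s,x_n,y_n)$ for some $y_n$. Along a further subsequence $y_n\to y$, and so $\delta(s,x,y)\,\overline{\mathcal R}\,\delta'(\Xi,x',y')$. □

The logic of [ZP19] has literals, arbitrary conjunctions and disjunctions, $\langle\mathrm I\rangle$, and $\bigoplus_P$ for a point or a full simplex $P$. The same induction shows that forward simulation preserves it. Theorem 10 of that preprint asserts that it characterizes state-to-state simulation. Example 1 refutes the completeness half, since no simulation relates $s_1$ to $t_1$, and hence none relates $s_0$ to $t_0$.

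## 9 Conclusion and Future Work

For thresholds strictly between $0$ and $1$, the $\omega$-regular properties preserved by probabilistic alternating simulations are exactly the deterministic Büchi ones. The boundary is the same for forward simulation, simulation and bisimulation, and it disappears when strategies observe actions.

Two questions remain. We have not classified the non-regular Borel properties that are preserved at intermediate thresholds. We have also treated each coalition as a single player, and have not considered coalitions whose members must randomize independently.

## A A proof of Lemma 1

**Part 1.** We follow [Mar98]. Fix $r\in(0,1]$, and consider a perfect-information game starting at $(g_0,r_0)=(g,r)$. At $(g_n,r_n)$, Prover chooses $f:T\to[0,1]$ such that the one-step matrix game at $g_n$ with payoff $f$ has value at least $r_n$. Refuter chooses a possible successor $t$ with $f(t)>0$, and the game moves to $(g_nt,f(t))$. Both always have a move. Prover wins if the resulting run is in $E$. Perfect-information games with Borel winning sets are determined, for arbitrary sets of moves [Mar75], so one of the two has a winning strategy.

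Suppose Prover does. Her strategy defines a tree of histories, each with a number and a function $f$. Its infinite branches form a closed set $C\subseteq E$. Let I play optimally in each of the matrix games. The number attached to the current history, taken as $0$ outside the tree, is then a submartingale. It is bounded by the indicator of being in the tree. Hence $C$ has probability at least $r$.

Suppose Refuter has a winning strategy, and fix $\varepsilon>0$. We attach to histories, inductively, positions consistent with it. At such a position, ending in $(g_n,r_n)$, let $e(t)$ be the infimum of $f(t)$ over the legal moves $f$ that Refuter answers with $t$, where $\inf\emptyset=1$.

The matrix game with payoff $e$ has value at most $r_n$. Otherwise $f=\max(e-\kappa,0)$ would be legal for small $\kappa>0$, and its answer $t$ would satisfy $0<f(t)<e(t)$, contrary to the definition of $e$.

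Let II play optimally for $e$. If the next state $t$ has $e(t)<1$, extend the position by a move $f$ answered with $t$ such that $f(t)\leq e(t)+\varepsilon2^{-n-1}$. Otherwise abandon the construction and set all later numbers to $1$. Against any strategy of I we get $\mathbb E[r_n]\leq r+\varepsilon$ for all $n$. A run that is never abandoned lies outside $E$, so $E$ has probability at most $r+\varepsilon$.

Thus Prover wins whenever $0<r<\inf_\tau\sup_\sigma Pr_g^{\sigma,\tau}(E)$. This gives the equality of the two values and the closed set. To obtain full support, start from a slightly larger $r$ and mix in the uniform action with positive weights of sufficiently small sum.

**Part 2.** Use part 1 with $r=1/2$, and restart from the current history whenever the play leaves the tree of the current closed set. Each attempt lasts forever with conditional probability at least $1/2$. Almost surely some attempt does, and the play is then in $E$.

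**Part 3.** Call a history *good* if the conclusion holds there, and let $N$ be the set of the other histories of $Z$. At $g\in N$, call an action of II *safe* if no good successor is possible under it. A safe action exists. Otherwise I could play uniformly and continue from each good successor with its strategy, and the finite union of their closed sets would make $g$ good. So $N$, with II restricted to safe actions, is an arena.

Suppose $E$ has positive value in this arena at some $g\in N$. Take a closed set $C_0$ and a full-support strategy from part 1. Follow that strategy on the tree of $C_0$. On stepping from the tree to a good history, switch to the strategy of that history. Elsewhere play uniformly.

Let $C$ be the union of $C_0$ and the closed sets of these good histories. It is closed. Indeed, a limit of its members either stays in the tree and lies in $C_0$, or leaves the tree at one of those histories and lies in its closed set.

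Consider any strategy of II. If it uses an unsafe action within the tree with positive probability, full support leads to a good history with positive probability, so $C$ has positive probability. Otherwise $C_0$ has the same probability as against some safe strategy, which is positive. Hence $g$ is good, a contradiction.

So $E$ has value $0$ throughout the restricted arena. By part 2 with the players exchanged, II can make $E$ null from every history in $N$. The hypothesis of part 3 therefore holds only at good histories. □
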